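# On the Exact Tail Decay Rate of the Loss in Polynomial Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a learning algorithm has a finite expected loss depends on the tail of its total loss distribution, obtained by marginalizing over training sets. We study this tail for ridgeless polynomial kernel regression of degree $k$ in $d$ variables, with $n\ge2$ noisy samples and $p=\binom{d+k}{k}$ parameters. The squared loss exceeds $t$ with probability $t^{-\alpha/2+o(1)}$. We prove that $\alpha=\min\{d,p-n+1\}$ when $n\le p$. For $n\ge p$ we prove that $\alpha=\min\{n-p+1,(n-d)/k\}$ if $d=1$, if $d\ge k(2k-3)$, if $n<p+d$, or if $n\ge kp$. This formula fails in fixed dimension $d\ge2$ and high degree, where we determine $\alpha$ up to a factor depending only on $d$: it has order $s^{1-1/d}+s/k$, with $s=n-p+1$. As a consequence, we decide for every $d$, $k$ and $n$ whether the expected loss is finite.

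## 1 Introduction

An average test loss is always finite, but the expectation it estimates need not be. Haxholli and Lorenzi (2023) therefore proposed to assess models through the shape parameter $\xi$ of the total loss distribution, which governs the existence of its moments. They showed that, under a uniformity condition, a positive $\xi$ is the largest of the shape parameters obtained by conditioning on the training set. Their experiments with Gaussian processes and polynomial kernels suggested that tails thicken when a model overfits.

This raises the question of what $\xi$ actually is for a given learner. The answer is known for linear regression with independent features, where $\xi=2/(|n-p|+1)$ (Zhu and Lu, 2026). Polynomial features are far from independent, since all $p$ of them are functions of $d$ inputs. To our knowledge, even the sample sizes at which multivariate polynomial least squares has a finite expected loss had not been determined.

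We answer the second question completely. We answer the first exactly in a wide range, and up to a factor depending only on $d$ everywhere else. For instance, if $d\ge k(2k-3)$, then

$$
\frac2\xi=\begin{cases}\min\{d,\;p-n+1\}, & 2\le n\le p,\\[2pt] \min\{n-p+1,\;(n-d)/k\}, & n\ge p.\end{cases}
$$

This makes the relation with overfitting precise. The tail is thickest at the interpolation threshold, and for large samples its thickness is proportional to the degree. In fixed dimension there is a further regime, in which $s$ surplus samples give only about $s^{1-1/d}$ finite moments. None of this is visible conditionally: for each training set, the loss has moments of every order.

It is easy to exhibit unstable training sets. The difficulty is to exclude more probable ones, since the inputs may gather near any singular hypersurface, on many scales at once. Our main tool avoids classifying these configurations. It bounds their probability by an isoperimetric inequality on the set of monomials.

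Section 2 reviews earlier work and the results we use. Section 3 reduces the problem to a geometric one. Section 4 develops the theory, and Section 5 gives examples. All proofs are in Appendix A.

## 2 Related Work and Background

### 2.1 Tails of Least Squares

Zhu and Lu (2026) prove that the risk of ridgeless regression has a tail of order $t^{-(|n-p|+1)/2}$ when the design has i.i.d. entries with a bounded density that is bounded below near zero. For dependent features, Mourtada (2022) bounds the lower tail of the sample covariance under a small-ball condition. For polynomials this gives an exponent of order $n/k$ once $n$ exceeds a multiple of $kp$. Cohen et al. (2013) control polynomial least squares with high probability, and truncate the estimator to obtain bounds in expectation.

In one variable, clustered inputs are known to destroy moments. See Seifert and Gasser (1996) for local polynomials, Joshi et al. (2024) for ReLU networks, and Xu and Shen (2026) for trigonometric polynomials. Our contribution concerns mainly $d\ge2$.

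Several devices below are borrowed. Bounding Jacobian integrals by counting preimages is standard in real algebraic geometry (Yomdin and Comte, 2004). Lemma 14 uses a form of volume sampling (Dereziński et al., 2022). The auxiliary polynomial in Proposition 15 follows Bombieri (1970). The gradient condition in Proposition 16 is a quantitative analogue of the integral dependence conditions of Teissier (1973).

### 2.2 Polynomials and Semialgebraic Sets

We write $|T|$ or $\operatorname{vol}T$ for Lebesgue measure, and $\|g\|$ for the Euclidean norm of the coefficients of a polynomial $g$.

**Theorem 1** (Remez inequality; Brudnyi and Ganzburg, 1973). *If $T$ is a measurable subset of a fixed cube and $\deg g\le j$, then $\sup_T|g|\ge c|T|^j\|g\|$, where $c>0$ depends on the cube and on $j$.*

**Theorem 2** (Wongkew, 1993). *The $\rho$-neighbourhood of the real zero set of a nonzero polynomial of bounded degree meets a fixed cube in a set of measure $O(\rho)$.*

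**Theorem 3** (Comte et al., 2000). *Let $T_\varepsilon$ be a semialgebraic family of subsets of a cube, each of positive measure. Then $|T_\varepsilon|\sim c\,\varepsilon^\alpha\log^j(1/\varepsilon)$ as $\varepsilon\to0$, for some $c>0$, rational $\alpha$ and integer $j\ge0$.*

**Theorem 4** (Hörmander, 1990, Theorem 4.4.2). *Let $\psi$ be plurisubharmonic on $\mathbb C^d$, and let $\omega$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\psi}<\infty$. Then $\bar\partial u=\omega$ has a solution with $\int|u|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|\omega|^2e^{-\psi}$.*

**Theorem 5** (Grace–Heawood; see Marden, 1966). *If a complex polynomial of degree $k$ has two zeros in a disc of radius $R$, its derivative has a zero in the concentric disc of radius $C_kR$.*

We also use basic facts from Bochnak et al. (1998). Choices in a semialgebraic family can be made semialgebraically, semialgebraic maps are smooth almost everywhere, and sets of bounded complexity have boundedly many connected components. In particular, a semialgebraic function $u$ of bounded complexity, defined on a subset $E$ of a fixed cube, has boundedly many monotone pieces on each line. Hence

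$$\int_E|\nabla u|\le C\sup_E|u|.\tag{1}$$

Quantities such as $\varepsilon$ enter our families as parameters, so all complexity bounds are uniform in them.

## 3 Setup and Problem Statement

### 3.1 Preamble

Fit a line through two points with uniform inputs and bounded noisy labels. For each training set the test loss is bounded. However, the slope is of order $1/|X_1-X_2|$, so the total squared loss exceeds $t$ with probability of order $t^{-1/2}$. The whole tail comes from training sets on which the fit is unstable. Our task is to measure such training sets in general.

### 3.2 Problem Statement

Let $\mathcal P_j$ be the space of real polynomials of degree at most $j$ on $\mathbb R^d$, and let $p_j=\binom{d+j}{j}$ be its dimension. Fix $d,k\ge1$ and $n\ge2$. Put $\mathcal P=\mathcal P_k$, $p=p_k$ and $s=n-p+1$.

The pairs $(X_i,Y_i)$, $0\le i\le n$, are i.i.d., with $Y=f^*(X)+\text{noise}$. We assume that:

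- $X$ has a bounded density, which is bounded below on some ball;
- the noise is independent of $X$ and has positive variance;
- $X$, $f^*(X)$ and the noise have moments of every order.

Gaussian and uniform inputs qualify, and $f^*$ need not be a polynomial.

Let $\hat f$ be the least squares fit in $\mathcal P$ to the pairs $1,\dots,n$ that has minimal norm for some fixed inner product. This includes ridgeless regression with the kernel $(1+\langle x,x'\rangle)^k$. The loss is $W=(Y_0-\hat f(X_0))^2$.

### 3.3 The Geometric Problem

Let $Q=[-1,1]^d$, and let $\varphi(x)\in\mathcal P^*$ denote evaluation at $x$. For a tuple $x=(x_1,\dots,x_n)$, let $\sigma(x)$ be the smallest of the $\min(n,p)$ singular values of the matrix with rows $\varphi(x_i)$. It is positive almost everywhere. Theorem 3 defines a rational number $\alpha=\alpha(d,k,n)$ through

$$\pi(\varepsilon):=|\{x\in Q^n:\sigma(x)\le\varepsilon\}|\sim c\,\varepsilon^\alpha\log^j(1/\varepsilon).\tag{2}$$

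**Proposition 6.** *As $t\to\infty$, we have $c\,t^{-\alpha/2}\le\mathbb P(W>t)\le t^{-\alpha/2+o(1)}$. Hence, for $r>0$, $\mathbb EW^r<\infty$ if and only if $r<\alpha/2$.*

We call $\xi=2/\alpha$ the tail shape of $W$. It is the usual extreme value shape parameter whenever $W$ lies in a maximum domain of attraction, as Haxholli and Lorenzi assume.

From now on $\varepsilon$ is small. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $d,k,n$ (and, for statements about $W$, on the model). We write $A\lessapprox B$ if $A\lesssim B\log^C(1/\varepsilon)$. Constants $c_d,C_d>0$ depend only on $d$.

## 4 Theoretical Results

### 4.1 Tails of the Total Loss Distribution

We begin with four kinds of unstable training sets: a generic loss of rank, a close pair, a thin slab and a cluster.

**Proposition 7.** *We always have $\alpha\le|n-p|+1$. If $n\le p$, then $\alpha\le d$. If $n\ge p$, then*

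$$\alpha\le\frac{n-d}{k},\qquad\text{and}\qquad\alpha\le\frac dm\,(s+p_{m-1}-1)\quad\text{for }1\le m\le k.\tag{3}$$

The lower bounds rest on the principle that a set is small if some bounded semialgebraic map varies rapidly on it.

**Lemma 8.** *Let $\Omega$ be a subset of a fixed cube or sphere, and let $G:\Omega\to\mathbb R^m$ be semialgebraic of bounded complexity, with $|G|\lesssim1$. Let $K_x$ be the set of tangent vectors $w$ at $x$ with $|w|\le1$ and $|dG_j(w)|\le|G_j(x)|+\varepsilon^2$ for all $j$. Then $\int_\Omega dx/\operatorname{vol}K_x\lessapprox1$.*

To show that $K_x$ is small, we identify $\mathcal P$ with the forms of degree $k$ in $\zeta_0,\dots,\zeta_d$ and use the operators $D_{ab}=\zeta_a\partial_b$, $a\ne b$.

**Definition 9.** The *monomial graph* has vertex set $\{\beta\in\mathbb N^{d+1}:|\beta|=k\}$. Two vertices are adjacent if they differ by some $e_a-e_b$. Let $\iota(r)$ be the least number of outside neighbours of a set of $r$ vertices. For a centred ellipsoid $M\subset\mathcal P^*$ with semi-axes $m_1\ge\dots\ge m_p>0$, put $N(t)=\#\{j:m_j>t\}$ and

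$$I(M)=\prod_{r=1}^{p-1}\Big(\frac{m_r}{m_{r+1}}\Big)^{\iota(r)}=\exp\int_0^\infty\iota(N(t))\,\frac{dt}t .$$

We write $\|g\|_M=\sup_{\mu\in M}\mu(g)$. By the min–max principle, $N(t)\le p-j$ if $\|g\|_M\le t\|g\|$ on a subspace of dimension $j$. Likewise $N(t)\ge j$ if $\|g\|_M>t\|g\|$ for all nonzero $g$ in such a subspace.

**Lemma 10.** *For $1\le r<p$, we have $\iota(r)\ge\min\{d,p-r\}$ and $\iota(r)\ge c_d\min\{r,p-r\}^{1-1/d}$.*

**Lemma 11.** *Every centred ellipsoid satisfies $\operatorname{vol}\big(M+\sum_{a\ne b}D_{ab}^*M\big)\gtrsim I(M)\operatorname{vol}M$.*

These lemmas give our main tool, a bound on the probability of an approximate linear relation among feature vectors.

**Proposition 12.** *For $x\in Q^n$ and $c\in\mathbb R^n$, define the ellipsoid $M(x,c)$ by*

$$\|g\|_{M(x,c)}^2=\sum_ic_i^2g(x_i)^2+\varepsilon^2\|g\|^2 .$$

*Fix a constant $C_0$. Let $\mathcal B_J$ be the set of $x\in Q^n$ for which some $c$ satisfies*

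$$|c|\le C_0,\qquad\Big\|\sum_ic_i\varphi(x_i)\Big\|\le C_0\varepsilon,\qquad I(M(x,c))\ge J .$$

*Then $|\mathcal B_J|\lessapprox1/J$.*

This will settle the case $n\le p$. For $n\ge p$ we integrate over the polynomial that nearly vanishes on the sample. For a unit polynomial $f$, let $S_f=\{x\in Q:|f(x)|\le\varepsilon\}$. For $x\in Q^{p-1}$, let $\Delta_f(x)=|\det(h_j(x_i))|$, where $(h_j)$ is an orthonormal basis of $f^\perp$. Define a measure $\nu$ on the unit sphere of $\mathcal P$ by

$$Z(f)=\int_{S_f^{p-1}}\Delta_f(x)\,dx,\qquad\nu(df)=\varepsilon^{1-p}Z(f)\,df .$$

**Lemma 13.** *Let $n\ge p$.*

*(a) For each $x\in Q^{p-1}$, $\int\mathbf 1\{x\in S_f^{p-1}\}\Delta_f(x)\,df\lesssim\varepsilon^{p-1}$. In particular, $\nu$ has bounded mass.*

*(b) There is $c_0>0$ with the following property. Given a Borel set $\mathcal F$ of unit polynomials, consider the $x\in Q^n$ such that $c_0\varepsilon/2<\sigma(x)\le c_0\varepsilon$ and every unit $f$ with $x\in S_f^n$ lies in $\mathcal F$. They form a set of measure $\lesssim\int_{\mathcal F}|S_f|^s\,d\nu$.*

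It remains to show that polynomials with large sublevel sets are rare under $\nu$. For $v\ge\varepsilon$, let $\mathcal G_v$ be the set of unit $f$ with $v\le|S_f|<2v$. By Theorem 1, it is empty unless $v\lesssim\varepsilon^{1/k}$.

Call an ellipsoid $M$ *adapted* to $f\in\mathcal G_v$ if there is $T\subset Q$ with $|T|\gtrapprox v$ such that

$$\sup_T|g|\;\lesssim\;\|g\|_M\;\lesssim\;\frac1v\int_{S_f}|g|+\varepsilon\|g\|\qquad\text{for all }g\in\mathcal P.\tag{4}$$

The implied constants are those produced in the proof of the next lemma.

**Lemma 14.** *If every ellipsoid adapted to a member of $\mathcal G_v$ has $I(M)\ge J$, then $\nu(\mathcal G_v)\lessapprox1/(vJ)$.*

**Proposition 15.** *Let $v=\varepsilon^A$ with $1/(2k)\le A\le1$, and put $\tau=1/(4d+4)$.*

*(a) $\nu(\mathcal G_v)\lessapprox(\varepsilon/v)^d$.*

*(b) If $k\ge8$ and $A\le\tau$, then $\nu(\mathcal G_v)\lessapprox v^{-1}\varepsilon^{c_dA^{1-d}}$.*

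Better bounds hold away from the $k$-th powers of affine functions. The powers themselves will be handled by rescaling.

**Proposition 16.** *Let $d,k\ge2$. Let $\mathcal F$ be the set of unit polynomials at distance at least $\delta_1>0$ from every $\pm\ell^k$, $\ell\in\mathcal P_1$. With constants depending also on $\delta_1$:*

*(a) $|S_f|\lessapprox\varepsilon^{1/(k-1)}$ for all $f\in\mathcal F$.*

*(b) If $k\ge3$ and $d\ge k(k-1)$, then $\nu(\mathcal G_v\cap\mathcal F)\lessapprox(\varepsilon/v)^\kappa$, where $\kappa=\dfrac{p\,(d-k)}{(d+k)(k-2)}$.*

We can now state the main result.

**Theorem 17.** *Let $d,k\ge1$ and $n\ge2$. The total loss has tail shape $\xi=2/\alpha$, where $\alpha$ satisfies the following.*

*(i) If $n\le p$, then $\alpha=\min\{d,\;p-n+1\}$.*

*(ii) If $n\ge p$, then*

$$\min\Big\{s,\;d+\frac{s-d}k\Big\}\le\alpha\le\min\Big\{s,\;\frac{n-d}k\Big\}.$$

*(iii) The upper bound in (ii) is an equality in each of these cases:*

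- *$d=1$ or $k\le2$;*
- *$d\ge k(2k-3)$;*
- *$s\le d$;*
- *$s\ge(k-1)(p-d-1)$, which holds in particular when $n\ge kp$.*

*(iv) For all $k$ and all $n\ge p$,*

$$c_d\Big(s^{1-1/d}+\frac sk\Big)\le\alpha\le C_d\Big(s^{1-1/d}+\frac sk\Big).$$

### 4.2 Existence of the Mean

**Corollary 18.** *For $n\ge2$, the expected test loss is finite if and only if*

- *$n\ge2k+2$, when $d=1$;*
- *$n\ge p+2$, when $d=2$;*
- *$|n-p|\ge2$, when $d\ge3$.*

This is the condition $\alpha>2$, read off from parts (i) and (ii) of Theorem 17.

Given the training set, $W$ has all moments, so no conditional shape parameter is positive. The total shape is nevertheless always positive. Thus the hypotheses of the maximum rule of Haxholli and Lorenzi (2023) cannot hold for this learner.

## 5 Examples

**Cubic regression in ten variables.** Here $p=286$, and Theorem 17 gives the whole curve.

| $n$ | $2$ to $277$ | $277$ to $286$ | $286$ to $422$ | $\ge423$ |
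|---|---|---|---|---|
| $\xi$ | $1/5$ | $2/(287-n)$ | $2/(n-285)$ | $6/(n-10)$ |

The formula for independent features is correct in the two middle ranges only.

**Two variables and $340$ samples.** These are the sizes in the polynomial kernel experiment of Haxholli and Lorenzi. Under our assumptions, $\xi=k/169$ for $1\le k\le8$. Their data form a time series, so this is not a prediction of their measured values.

**Failure of the simple formula.** Take $d=2$, $k=18$ and $n=200$, so that $p=190$. Both $s$ and $(n-d)/k$ equal $11$, while (3) with $m=3$ gives $\alpha\le32/3$. Some restriction in part (iii) is therefore necessary.

## 6 Conclusion

The total loss of ridgeless polynomial regression has a polynomial tail, produced by unstable training sets. We have determined when its mean exists, computed its exponent exactly in the ranges of Theorem 17, and found the order of the exponent in every fixed dimension.

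The exact value remains open when $2\le d<k(2k-3)$ and $d<s<(k-1)(p-d-1)$. Our statements also concern $t\to\infty$ with $d,k,n$ fixed, and they do not locate the threshold beyond which the limiting tail is observed.

## Appendix A: Proofs

### Proof of Proposition 6

Changing the inner product changes singular values by bounded factors. Hence $\|\hat f\|\lesssim|\mathbf Y|/\sigma$, where $\mathbf Y$ is the vector of training labels. For $L\ge1$ we have $\sigma(x/L)\le\sigma(x)$, so

$$\mathbb P(\sigma\le\varepsilon)\lesssim\mathbb P(\max_i|X_i|>L)+L^{dn}\pi(\varepsilon).$$

Taking $L=\varepsilon^{-\gamma}$ with $\gamma$ arbitrarily small gives $\mathbb P(\sigma\le\varepsilon)\le\varepsilon^{\alpha-o(1)}$. If $W>t$, then either $\sigma\le t^{\gamma-1/2}$ or $(1+|X_0|)^k|\mathbf Y|+|Y_0|\gtrsim t^\gamma$. The probability of the latter decays faster than every power of $t$. This proves the upper bound.

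Choose a cube on which the density is bounded below. Since $\mathcal P$ is invariant under affine maps, (2) shows that with probability $\gtrsim\varepsilon^\alpha$ the training inputs lie in this cube and $\sigma\le\varepsilon$. On this event $\|\hat f\|\gtrsim|\langle u,\mathbf Y\rangle|/\varepsilon$, for a unit singular vector $u$ depending only on the inputs. By the Paley–Zygmund inequality, $|\langle u,\mathbf Y\rangle|\gtrsim1$ with conditional probability bounded below. By Theorem 1, with probability bounded below the test point satisfies $|\hat f(X_0)|\gtrsim\|\hat f\|$ and $|Y_0|\lesssim1$. Then $W\gtrsim\varepsilon^{-2}$. ∎

### Proof of Proposition 7

Let $r=\min(n,p)$. Fix generic $x_1,\dots,x_{r-2}$ and pass to the quotient of $\mathcal P^*$ by their feature vectors. The other $n-r+2$ points, drawn uniformly, define i.i.d. directions in a projective space of dimension $p-r+1$. Cut this space into $O(\varepsilon^{-(p-r+1)})$ cells of diameter $\varepsilon$. By Jensen's inequality, all the directions fall in one cell with probability $\gtrsim\varepsilon^{(p-r+1)(n-r+1)}=\varepsilon^{|n-p|+1}$. All rows then lie within $O(\varepsilon)$ of a subspace of dimension $r-1$, so $\sigma\lesssim\varepsilon$.

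If $n\le p$, then $|x_1-x_2|\le\varepsilon$ implies $\sigma\lesssim\varepsilon$. Hence $\alpha\le d$.

Let $n\ge p$. On a set of measure $\gtrsim\delta^{n-d}$, all points lie within $\delta$ of the hyperplane $\{\ell=0\}$ through the first $d$. The polynomial $\ell^k$ shows that $\sigma\lesssim\delta^k$ there.

Finally, some unit polynomial vanishes to order $m$ at $x_1$ and also at any $p-p_{m-1}-1$ further points. If the remaining $s+p_{m-1}-1$ points lie within $\delta$ of $x_1$, then $\sigma\lesssim\delta^m$. This gives the last bound. ∎

### Proof of Lemma 8

Let $\psi(u)=\int_0^u dt/(|t|+\varepsilon^2)$ and $\Psi(x)=(x,\psi(G_1(x)),\dots,\psi(G_m(x)))$. The set $K_x$ contains $\{w:|d\Psi(w)|\le1\}$, so

$$1/\operatorname{vol}K_x\lesssim\det(d\Psi^\top d\Psi)^{1/2}.$$

Let $D$ be the dimension of the cube or sphere. By Cauchy–Binet, the right side is at most the sum of the absolute Jacobians of the maps formed by $D$ components of $\Psi$. Each such map has range of volume $\lessapprox1$. Since $\psi$ is injective, its fibres are semialgebraic of bounded complexity, and so have boundedly many isolated points. The area formula finishes the proof. ∎

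### Proof of Lemma 10

The hyperplanes $\beta_a\in\mathbb Z$ cut the simplex $\{\beta\ge0,\ |\beta|=k\}$ into $d$-dimensional hypersimplices. Their vertices and edges form the monomial graph.

Delete fewer than $d$ vertices. The graph of each cell stays connected, because the graph of a $d$-polytope is $d$-connected (Balinski, 1961). Two cells with a common facet still share a vertex. So the whole graph stays connected. A nonempty set with fewer than $d$ outside neighbours must therefore be adjacent to all other vertices. This proves the first bound.

The second bound follows from the first when $d=1$. For $d\ge2$, triangulate the cells compatibly without adding vertices. Let $u$ be the piecewise linear extension of the indicator of a set of $r$ vertices. Every cell on which $u$ is not constant contains an outside neighbour. Thus $\int|\nabla u|$ is at most $C_d$ times the number of outside neighbours. Also,

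$$\inf_a\|u-a\|_{L^{d/(d-1)}}\ge c_d\min\{r,p-r\}^{1-1/d}.$$

The Sobolev–Poincaré inequality on a simplex, whose constant is invariant under dilation, gives the claim. ∎

### Proof of Lemma 11

Let $U\subset\mathcal P^*$ have dimension $r$, and order the dual monomial basis lexicographically. Then $U$ has exactly $r$ leading indices. The map $D_{ab}^*$ sends the basis vector $\beta$ to a nonzero multiple of the basis vector $\beta-e_a+e_b$ if $\beta_a\ge1$, and to zero otherwise. Translation preserves the order. Hence every neighbour of a leading index of $U$ is a leading index of $U+\sum D_{ab}^*U$, and this space has dimension at least $r+\iota(r)$.

Let $B_U$ be the unit ball of $U$. By continuity of singular values and compactness of the Grassmannian, $B_U+\sum D_{ab}^*B_U$ contains a centred ball of dimension $r+\iota(r)$ whose radius is bounded below independently of $U$.

Now $M\supset tB_U$ for some $U$ of dimension $N(t)$. The counting function $N'$ of the John ellipsoid of $M+\sum D_{ab}^*M$ therefore satisfies

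$$N'(ct)\ge N(t)+\iota(N(t))\qquad(t>0).$$

Integrating against $dt/t$, starting from a sufficiently small level, gives the volume bound. ∎

### Proof of Proposition 12

Choose $c=c(x)$ semialgebraically on $\mathcal B_J$, and put $\mu=\sum c_i\varphi(x_i)$ and $M=M(x,c)$. Apply Lemma 8 to $G=(c,\mu)$. For $w=(w_1,\dots,w_n)$, define

$$Lw=\sum_ic_i\,w_i\cdot\nabla\varphi(x_i)=d\mu(w)-\sum_idc_i(w)\,\varphi(x_i).$$

If $w\in K_x$, then $\|d\mu(w)\|\lesssim\varepsilon$ and $|dc_i(w)|\le|c_i|+\varepsilon^2$, so $Lw\in CM$. Let $B$ be the unit ball of $\mathbb R^{nd}$. In coordinates where $M$ is the unit ball,

$$\frac1{\operatorname{vol}K_x}\gtrsim\det(1+L^\top L)^{1/2}=\det(1+LL^\top)^{1/2}\gtrsim\frac{\operatorname{vol}(M+LB)}{\operatorname{vol}M}.$$

In affine coordinates, each $D_{ab}$ is a first-order differential operator with coefficients bounded on $Q$. So $D_{ab}^*(c_i\varphi(x_i))\in C(M+LB)$. Moreover, $D_{ab}^*$ maps the $\varepsilon$-ball into $CM$. It follows that $D_{ab}^*M\subset C(M+LB)$.

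Lemma 11 now gives $1/\operatorname{vol}K_x\gtrsim J$ almost everywhere on $\mathcal B_J$, and Lemma 8 gives $J|\mathcal B_J|\lessapprox1$. ∎

### Proof of Lemma 13

(a) The map $f\mapsto(f(x_i))_{i<p}$ on the unit sphere has Jacobian $\Delta_f(x)$. Unless this vanishes identically, the map is at most two-to-one. Apply the area formula to the preimage of $[-\varepsilon,\varepsilon]^{p-1}$.

(b) Let $\sigma_1\ge\dots\ge\sigma_p=\sigma$ be the singular values at $x$. At the cost of a constant factor in the measure, assume that the first $p-1$ rows span the largest volume among all choices of $p-1$ rows. By Cauchy–Binet this volume is $\gtrsim\sigma_1\cdots\sigma_{p-1}$.

Each singular value of these rows is at most the corresponding $\sigma_i$, so the smallest is $\gtrsim\sigma_{p-1}\ge\sigma$. By maximality, every other row is a combination of them with coefficients in $[-1,1]$, plus a normal vector. The normal vector has length $\lesssim\sigma$, since every $p\times p$ minor is at most $\sigma_1\cdots\sigma_p$.

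Thus the map in (a) covers a centred ball of radius $c\sigma$, and each preimage $f$ of this ball satisfies $\max_{i\le n}|f(x_i)|\lesssim\sigma$. For small $c_0$ this maximum is at most $\varepsilon$, so $f\in\mathcal F$. Therefore

$$\int_{\mathcal F}\mathbf 1\{x\in S_f^n\}\,\Delta_f(x_1,\dots,x_{p-1})\,df\gtrsim\varepsilon^{p-1}.$$

Integrate over $x$. ∎

### Proof of Lemma 14

Fix $f\in\mathcal G_v$. Draw $(x_1,\dots,x_{p-1})$ with density $\Delta_f/Z(f)$ on $S_f^{p-1}$, and draw $x_p$ independently and uniformly from $S_f$. Let $L_1,\dots,L_{p-1}$ be the Lagrange basis of $f^\perp$ at the first $p-1$ points. Put $c_i=-L_i(x_p)$ for $i<p$, and $c_p=1$. Then $\sum c_i\varphi(x_i)$ vanishes on $f^\perp$.

By Cramer's rule, $|c_i|=\Delta_f(x_{-i})/\Delta_f(x_{-p})$, where $x_{-i}$ omits $x_i$. Consequently,

$$\mathbb E|c_i\,g(x_i)|\le|S_f|^{-1}\int_{S_f}|g|\qquad(g\in\mathcal P).$$

Apply Markov's inequality to an Auerbach basis of $\mathcal P$ for the $L^1(S_f)$ norm. With probability at least $3/4$, the second inequality in (4) holds for $M=M(x,c)$ and all $g$. On this event, taking $g=1$ gives $|c|\lesssim1$. Evaluating at $f$ then gives $\|\sum c_i\varphi(x_i)\|\lesssim\varepsilon$.

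Next, classify the points $y\in S_f$ with $\max_i|L_i(y)|\lesssim1$ according to the dyadic sizes of the numbers $|L_i(y)|+\varepsilon$. There are $H\lessapprox1$ classes. The probability that $x_p$ lies in a class of measure below $v/(4H)$ is at most $1/4$. Let $T$ be the class of $x_p$. Split $g$ into its components along $f$ and $f^\perp$, and interpolate the latter. For $y\in T$ this gives

$$|g(y)|\le\varepsilon\|g\|+\sum_{i<p}2(|c_i|+\varepsilon)\big(|g(x_i)|+\varepsilon\|g\|\big)\lesssim\|g\|_M .$$

So with probability at least $1/2$, the ellipsoid $M$ is adapted to $f$ and $x\in\mathcal B_J\subset Q^p$. In other words,

$$\tfrac12\,vZ(f)\le\int_{\mathcal B_J\cap S_f^p}\Delta_f(x_{-p})\,dx .$$

Integrating over $\mathcal G_v$ and using Lemma 13(a) gives $v\,\nu(\mathcal G_v)\lesssim|\mathcal B_J|$. Proposition 12, applied with $p$ points, completes the proof. ∎

### Proof of Proposition 15

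Let $M$ be adapted to $f\in\mathcal G_v$. By Lemma 14, it suffices to bound $I(M)$ from below. We use that $\|gh\|$ is comparable to $\|g\|\|h\|$ for polynomials of bounded degree.

(a) Taking $g=1$ and $g=f$ in (4) shows that $1\le N(t)\le p-1$ for $C\varepsilon<t<c$.

Since $f$ has unit norm and is small at a point of $Q$, some partial derivative satisfies $\|\partial_lf\|\gtrsim1$. By (1), $\int_{S_f}|\partial_lf|\lesssim\varepsilon$. Hence $\|g\|_M\lesssim(\varepsilon/v)\|g\|$ on the space $\mathcal P_1\cdot\partial_lf$, which has dimension $d+1$. So $N(t)\le p-d-1$ for $t>C\varepsilon/v$.

By Lemma 10, $\iota(N(t))\ge1$ on $(C\varepsilon,c)$ and $\iota(N(t))\ge d$ on $(C\varepsilon/v,c)$. Thus $I(M)\gtrsim\varepsilon^{-1}(v/\varepsilon)^{d-1}$, as required.

(b) We first construct a polynomial of about half the degree that is small on most of $S_f$. Choose $z_0\in Q$ with $|f(z_0)|\gtrsim1$. Then $|f|\gtrsim1$ on a complex ball of fixed radius around $z_0$. Let $\chi$ be a fixed cutoff supported in this ball and equal to $1$ near $z_0$. Apply Theorem 4 with

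$$\omega=\bar\partial\chi,\qquad\psi=\log|f|+2d\log|z-z_0|.$$

The solution $u$ is holomorphic near $z_0$. It vanishes at $z_0$ because $e^{-\psi}$ is not integrable there. So $g_0=\chi-u$ is entire, $g_0(z_0)=1$, and

$$\int_{\mathbb C^d}|g_0|^2\,|f|^{-1}(1+|z|^2)^{-d-2}\lesssim1.\tag{5}$$

It follows that $g_0$ is a polynomial of degree less than $k/2+2$, with norm comparable to $1$.

Put $\rho=\varepsilon^{2\tau}$, so that $\rho^{2d+2}=\varepsilon$. Suppose $|f|\le\varepsilon$ on the real ball of radius $\rho$ around $x\in S_f$. By rescaling and equivalence of norms, $|f|\lesssim\varepsilon$ on the corresponding complex ball. The mean value inequality and (5) give $|g_0(x)|^2\lesssim\varepsilon\rho^{-2d}=\rho^2$.

The other points of $S_f$ lie within $\rho$ of $\{f^2=\varepsilon^2\}$, so they have measure $\lesssim\rho$ by Theorem 2. Hence $\int_{S_f}|g_0|\lesssim\rho$. Replacing $g_0$ by its real or imaginary part on $\mathbb R^d$, we may assume that it is real.

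Since $v\ge\varepsilon^\tau$, (4) gives $\|g\|_M\lesssim\varepsilon^\tau\|g\|$ on the multiples of $g_0$ in $\mathcal P$. As $k-\deg g_0\ge k/4$, they form a space of dimension at least $4^{-d}p$.

In the other direction, let $j=\lfloor\tau/(2A)\rfloor\le k$. By (4) and Theorem 1,

$$\|g\|_M\gtrapprox v^j\|g\|\ge\varepsilon^{\tau/2}\|g\|\qquad(g\in\mathcal P_j),$$

and $p_j\ge(j+1)^d/d!\ge c_dA^{-d}$.

Therefore $\min\{N(t),p-N(t)\}\ge c_dA^{-d}$ whenever $C\varepsilon^\tau<t<\varepsilon^{\tau/2}\log^{-C}(1/\varepsilon)$. Lemma 10 yields $I(M)\gtrapprox\varepsilon^{-c_dA^{1-d}}$. ∎

### Proof of Proposition 16

Fix $f\in\mathcal G_v\cap\mathcal F$ and put $r=\varepsilon/v\le1$.

*Step 1: normalization.* Choose a point with $|f|\gtrsim1$ in a fixed ball that is strictly separated from $Q$ by a hyperplane. Make a projective change of coordinates which sends the parallel hyperplane through this point to infinity, and the point itself to the direction of the first axis. These changes lie in a compact family and have bounded distortion on $Q$. After a scaling and a shear,

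$$f(y,z)=y^k+\sum_{j=2}^ka_j(z)\,y^{k-j},\qquad z\in\mathbb R^{d-1},\quad\deg a_j\le j,$$

with bounded coefficients. Since $f\in\mathcal F$, some $\|a_j\|\gtrsim1$.

Within a fixed box, the set $\{|f|\lesssim\varepsilon\}$ has measure $\gtrsim v$. By dyadic pigeonholing, there are $\lambda>0$ and a semialgebraic set $E$ of measure $e$, with $e\lambda\gtrapprox v$, such that the fibre over each $z\in E$ contains an interval of length $\lambda$. By Theorem 1, after discarding at most half of $E$ we have $|a_j(z)|\gtrsim e^j$ on $E$. Some complex root of $f(\cdot,z)$ then has modulus $\gtrsim e$. The roots sum to zero, so their diameter is $\gtrsim e$.

*Step 2: roots on a line.* Let $d_1\le\dots\le d_k$ be the distances from the centre of the interval to the roots. Then $d_k\gtrsim e$. Some point of the interval is at distance $\gtrsim\lambda$ from every root, so

$$\prod_{j=1}^k(d_j+\lambda)\lesssim\varepsilon .$$

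In particular, $v^{k-1}\lessapprox(e\lambda)^{k-1}\lesssim e\lambda^{k-1}\lesssim\varepsilon$. This proves (a), the case $|S_f|<\varepsilon$ being trivial.

Now let $k\ge3$ and $R=d_2+\lambda$. We have $\prod_{j\ge2}(d_j+\lambda)\lesssim\varepsilon/\lambda\lessapprox re$. This product dominates both $R^{k-1}$ and $R^{k-2}e$, so

$$R\lessapprox R_0:=\min\{(re)^{1/(k-1)},\;r^{1/(k-2)}\}.$$

By Theorem 5, $\partial_yf(\cdot,z)$ has a complex zero $y^*(z)$ within $O(R)$ of the centre. Choose it semialgebraically, and put $u(z)=f(y^*(z),z)$. Then

$$|u|\lesssim R\prod_{j\ge2}(d_j+\lambda)\lessapprox R_0re .$$

Almost everywhere, $\nabla u=\nabla_zf(y^*,z)$. By (1) and Markov's inequality, there is $E'\subset E$ of measure at least $e/4$ such that

$$|f|+|\nabla f|\lessapprox\eta:=rR_0\quad\text{at }(y^*(z),z),\qquad z\in E'.\tag{6}$$

Note that $e\gtrapprox\varepsilon$ and $\eta\gtrapprox\varepsilon^2$.

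*Step 3: a large determinant.* Consider a subset of a fixed cube in $\mathbb R^D$, of measure $e\gtrapprox\varepsilon$. We claim that it contains $q=\binom{D+k}{k}$ points whose Vandermonde determinant of degree $k$ has absolute value $\gtrapprox e^{\omega}$, where

$$\omega=\sum_{\beta\in\mathbb N^D,\,|\beta|\le k}\beta_1=\frac{qk}{D+1}.$$

For $D=1$, take points separated by $\gtrsim e$. For $D>1$, pigeonholing gives $e_1e_2\gtrapprox e$ such that the slices $\{z_1=t\}$ have measure at least $e_2$ for a set of $t$ of measure $e_1$. Choose such values $t_0,\dots,t_k$, separated by $\gtrsim e_1$. On the slice $t_j$, choose points for degree $k-j$ by induction.

Use the basis formed by $\prod_{i<j}(z_1-t_i)$ times the monomials of degree at most $k-j$ in the other variables. It differs from the monomial basis by a unipotent map, and it makes the matrix block triangular. The determinant is $\gtrapprox e_1^{\sum\beta_1}e_2^{\sum\beta_2}=(e_1e_2)^\omega$, which proves the claim.

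Apply the claim to $E'$. Here $D=d-1$, $q=pd/(d+k)$ and $\omega=qk/d$. Let $\Phi:\mathcal P\to\mathbb C^q$ be evaluation at the resulting points $(y^*(z),z)$.

*Step 4: two convex bodies.* Viewing polynomials as forms, define

$$H(f)=\{h\in f^\perp:\ |h(\zeta)|\le|\nabla f(\zeta)|+\varepsilon^2\text{ for all unit }\zeta\in\mathbb C^{d+1}\},$$

$$B(f)=\Big\{h\in f^\perp:\ \int_{S_f}|h|\le\varepsilon\Big\}.$$

For each unit $f$, choose semialgebraically $p$ unit points $\zeta^a$ that maximize the absolute determinant of the functionals $h\mapsto\operatorname{Re}h(\zeta^a)/(|\nabla f(\zeta^a)|+\varepsilon^2)$. Apply Lemma 8 on the sphere to the real and imaginary parts of the $\zeta^a$ and the $f(\zeta^a)$. For $h\in K_f$,

$$|d\zeta^a(h)|\lesssim1,\qquad|h(\zeta^a)+\nabla f(\zeta^a)\cdot d\zeta^a(h)|\lesssim|f(\zeta^a)|+\varepsilon^2 .$$

Euler's identity gives $|h(\zeta^a)|\lesssim|\nabla f(\zeta^a)|+\varepsilon^2$. By maximality and Cramer's rule, the same bound holds for $\operatorname{Re}h(\zeta)$ at every unit $\zeta$. Rotating $\zeta$ by a phase gives it for $|h(\zeta)|$. Thus $K_f\subset CH(f)$, and

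$$\int\frac{df}{\operatorname{vol}H(f)}\lessapprox1.\tag{7}$$

Next choose $h_1,\dots,h_{p-1}\in B(f)$ with determinant $\gtrsim\operatorname{vol}B(f)$. Expanding $\det(h_j(x_i))$ and integrating gives

$$\varepsilon^{1-p}Z(f)\lesssim1/\operatorname{vol}B(f).\tag{8}$$

*Step 5: comparison of volumes.* By (1), $H(f)\subset CB(f)$. The ball of radius $r$ in $f^\perp$ also lies in $CB(f)$. By (6), $|\Phi|\lessapprox\eta$ on $H(f)$ and at $f$.

The polynomials in $z$ alone, of norm at most $r$, are mapped by $\Phi$ onto a real ellipsoid of volume $\gtrapprox r^qe^{qk/d}$. We can therefore choose

$$\mathcal N\gtrapprox(r/\eta)^qe^{qk/d}=(e^{k/d}/R_0)^q$$

of them whose images are separated by $\eta\log^C(1/\varepsilon)$, with $C$ large. Projecting them onto $f^\perp$ moves their images by $\lessapprox\eta$. The corresponding translates of $H(f)$ are then disjoint and lie in $CB(f)$. Hence $\operatorname{vol}B(f)\gtrsim\mathcal N\operatorname{vol}H(f)$.

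With $\theta=k(k-1)/d\le1$,

$$R_0\le(re)^{\theta/(k-1)}\,r^{(1-\theta)/(k-2)}=e^{k/d}\,r^{(1-k/d)/(k-2)}.$$

So $\mathcal N\gtrapprox r^{-\kappa}$. Together with (7) and (8), this proves (b). ∎

### Proof of Theorem 17

The upper bounds in (i) and (ii) are in Proposition 7. For the upper bound in (iv), take $m=\min\{k,\lceil s^{1/d}\rceil\}$ in (3) and use $p_{m-1}\le m^d\le2^ds$. We turn to the lower bounds.

*Part (i).* If $\sigma(x)\le\varepsilon$, there is a unit vector $c$ with $\|\sum c_i\varphi(x_i)\|\le\varepsilon$. Let $M=M(x,c)$. Then $\|1\|_M\ge1$. Also $\|g\|_M\le\sqrt2\,\varepsilon\|g\|$ on the polynomials vanishing at $x_1,\dots,x_{n-1}$, a space of dimension at least $p-n+1$. Thus $1\le N(t)\le n-1$ for $\sqrt2\,\varepsilon<t<1$. Lemma 10 gives $I(M)\gtrsim\varepsilon^{-\min\{d,p-n+1\}}$, and Proposition 12 proves the claim.

For the remaining parts let $n\ge p$. Since $\nu$ has bounded mass, a dyadic decomposition gives

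$$\int_{\mathcal F}|S_f|^s\,d\nu\lessapprox\varepsilon^s+\sup_{\varepsilon\le v\lesssim\varepsilon^{1/k}}v^s\,\nu(\mathcal G_v\cap\mathcal F).\tag{9}$$

Suppose the right side is $\lessapprox\varepsilon^a$, with $a>0$, when $\mathcal F$ is the whole sphere. Summing Lemma 13(b) over dyadic values of $\varepsilon$ then gives $\alpha\ge a$. In particular, $\alpha\ge s/k$.

*Part (ii).* By Proposition 15(a), $v^s\nu(\mathcal G_v)\lessapprox v^{s-d}\varepsilon^d$. Evaluating at the two ends of the range of $v$ gives $a=\min\{s,\,d+(s-d)/k\}$.

*Part (iv).* If $k<8$, the bound $\alpha\ge s/k$ suffices. If $s=1$, part (ii) gives $\alpha=1$. Otherwise write $v=\varepsilon^A$. For $A>\tau$, the term in (9) is $\lesssim\varepsilon^{\tau s}$. For $A\le\tau$, Proposition 15(b) bounds it with exponent

$$(s-1)A+c_dA^{1-d}\ge c_d'\,s^{1-1/d}.$$

Here the first summand suffices if $A\ge s^{-1/d}$, and the second suffices otherwise. Together with $\alpha\ge s/k$, this proves (iv).

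*Part (iii).* If $d=1$, $k=1$ or $s\le d$, the two bounds in (ii) agree. So let $d,k\ge2$. Fix a small $\delta>0$, and take $\mathcal F$ as in Proposition 16 with $\delta_1=\delta^{k+1}$. We claim that if (9) is $\lessapprox\varepsilon^a$ for every such $\delta$, then

$$\alpha\ge\min\{a,\;(n-d)/k\}.\tag{10}$$

Let $\varepsilon\le\delta^{k+1}$, and consider the $x$ with $\sigma(x)\le c_0\varepsilon$. Sum Lemma 13(b) over the scales $2^{-j}\varepsilon$. Outside a set of measure $\lessapprox\varepsilon^a$, each such $x$ admits a unit $f\notin\mathcal F$ with $\max_i|f(x_i)|\le\varepsilon$.

Write $f=\pm\ell^k+O(\delta^{k+1})$. Then $|\ell(x_i)|\lesssim\delta$ for all $i$, and the linear part of $\ell$ has norm comparable to $1$. Hence all the points lie in one of $O(\delta^{-d})$ fixed boxes, with one side of order $\delta$ and the others of order $1$. On that box $\sup|f|\gtrsim\delta^k$. Mapping the box affinely onto $Q$ therefore gives a configuration with $\sigma\le C\varepsilon/\delta^k$. Consequently,

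$$\pi(c_0\varepsilon)\le C_\delta\,\varepsilon^a\log^{C}(1/\varepsilon)+C\delta^{\,n-d}\,\pi(C\varepsilon/\delta^k),$$

where the constants in the last term do not depend on $\delta$.

Suppose $\alpha<a$. Divide by $\pi(\varepsilon)$ and let $\varepsilon\to0$. By (2), $c_0^\alpha\le C^{1+\alpha}\delta^{\,n-d-k\alpha}$. Letting $\delta\to0$ forces $\alpha\ge(n-d)/k$, which proves (10).

By Proposition 16(a), we may always take $a=s/(k-1)$. This settles $k=2$. It also settles the case $s\ge(k-1)(p-d-1)$, which is equivalent to $s/(k-1)\ge(n-d)/k$.

Finally, let $k\ge3$ and $d\ge k(2k-3)$. Then $(d-k)(k-1)\ge(d+k)(k-2)$, so

$$\kappa\ge\frac p{k-1}\ge\kappa':=\frac{p-d-1}{k-1}.$$

By Proposition 16(b), the supremum in (9) is $\lessapprox\sup_v v^s(\varepsilon/v)^{\kappa'}$. We may therefore take

$$a=\min\Big\{s,\;\frac{s+(k-1)\kappa'}k\Big\}=\min\Big\{s,\;\frac{n-d}k\Big\},$$

and (10) completes the proof. ∎

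## References

- M. Balinski. On the graph structure of convex polyhedra in $n$-space. *Pacific J. Math.*, 11, 1961.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- E. Bombieri. Algebraic values of meromorphic maps. *Invent. Math.*, 10, 1970.
- Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7, 1973.
- A. Cohen, M. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13, 2013.
- G. Comte, J.-M. Lion and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, 44, 2000.
- M. Dereziński, M. Warmuth and D. Hsu. Unbiased estimators for random design regression. *JMLR*, 23, 2022.
- E. Haxholli and M. Lorenzi. On tail decay rate estimation of loss function distributions. arXiv:2306.02807, 2023.
- L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd edition. North-Holland, 1990.
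- N. Joshi, G. Vardi and N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. *ICLR*, 2024.
- M. Marden. *Geometry of Polynomials*. AMS, 1966.
- J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 50, 2022.
- B. Seifert and T. Gasser. Finite-sample variance of local polynomials: analysis and solutions. *JASA*, 91, 1996.
- B. Teissier. Cycles évanescents, sections planes et conditions de Whitney. *Astérisque*, 7–8, 1973.
- R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*, 159, 1993.
- H. Xu and Y. Shen. Non-asymptotic analysis of expected reconstruction risk for trigonometric polynomial models. arXiv:2609.29286, 2026.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
- Y. Zhu and Y. Lu. High-dimensional interpolators can be fragile: heavy tails and high-dimensional large deviations. arXiv:2607.09547, 2026.
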